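\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Sd}{{\mathbb{S}^{d-1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Variational Inference in Polynomial Time:\\ Overcoming Ill-Conditioning via Heavy-Tailed Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
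\maketitle

\begin{abstract}
Black-Box Variational Inference (BBVI) provably converges on log-concave targets, but the known query bounds are polynomial in the condition number $\kappa$. For the Gaussian family this is unavoidable. We show that the obstruction depends on the variational family, and we determine which elliptic location-scale families suffer from it. First, for Student-$t$ families with a fixed number $\nu\ge4$ of degrees of freedom, we give a polynomial-time algorithm that optimizes the Evidence Lower Bound to accuracy $\eps$ with $\tilde O(d^3/\eps)$ subgradient evaluations and a polylogarithmic dependence on $\kappa$. It applies to every log-concave target whose potential grows at most quadratically, without smoothness or strong convexity. Second, for any elliptic family with a finite third moment, we bound the query complexity from above and from below in terms of a doubling constant of its radial law. This gives a necessary and sufficient condition for polynomial complexity. Every log-concave family fails it, Student-$t$ families satisfy it exactly when $\nu=O(\log d)$, and every family can be made to satisfy it by an arbitrarily small change in total variation.
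\end{abstract}

\section{Introduction}

Variational Inference (VI) replaces a posterior density $\pi\propto e^{-f}$ on $\R^d$ by the member of a parametric family that is closest to it in Kullback-Leibler divergence \cite{jordan,blei}. The members of a location-scale family are the laws of $\mu+\Sigma z$, where $z$ has a fixed base density $p$. For such a family, the negative Evidence Lower Bound (ELBO) equals, up to a constant,
\begin{equation}\label{eq:P}\tag{P}
\cL(\mu,\Sigma)=\E_{z\sim p}\left[f(\mu+\Sigma z)\right]-\log|\Sigma|,\qquad (\mu,\Sigma)\in\R^d\times\mathcal S^d_{++}.
\end{equation}
In Black-Box VI (BBVI) \cite{ranganath,titsias}, the potential $f$ is known only through pointwise queries. The basic question is how many queries are needed to find an \emph{$\eps$-solution}, that is, a point where $\cL\le\inf\cL+\eps$.

When $f$ is convex, so is \eqref{eq:P}, and the difficulty lies in the unbounded variance of the stochastic gradients. For $L$-smooth $f$, Domke, Gower and Garrigos \cite{domke} bound this variance by a quadratic function of the distance to the solution, a bound known as the Blum-Gladyshev condition. Labarri\`ere, Molinari, Villa and Rosasco \cite{source} use it to analyze Stochastic Gradient Descent (SGD) with minibatches and preconditioning on elliptic families. The resulting query bounds are polynomial in $L$ and the initial distance or, for strongly convex $f$, in the condition number $\kappa$. Wasserstein and natural gradient methods also have polynomial bounds in a condition number \cite{diao,price,lai}.

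In contrast, one can minimize $f$ or sample from $\pi$ with a polylogarithmic dependence on all such parameters, and without smoothness \cite{vaidya,lv}. Park, Jang and Chen \cite{park} recently proved that Gaussian VI admits no such guarantee: it requires $\kappa^{1-o(1)}$ queries. We show that VI does admit one if the base density is chosen appropriately, and we characterize the appropriate choices. We obtain three results.
\begin{itemize}[leftmargin=*]
\item We solve \eqref{eq:P} with $\tilde O(d^3/\eps)$ subgradient queries, or $\tilde O(d^4/\eps)$ values of $f$, whenever the radial law of $p$ has a bounded doubling constant. Student-$t$ laws are an example. The dependence on the conditioning of $f$ is polylogarithmic, and $f$ need not be differentiable. To our knowledge, this is the first such guarantee for a location-scale family.
\item We prove a converse for every elliptic family with a finite third moment. The doubling constant therefore decides whether BBVI has polynomial complexity.
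\item The algorithm rests on a new estimator of the ELBO, whose error is controlled by the optimality gap instead of by a smoothness constant and a distance. This allows it to drive a cutting-plane method.
\end{itemize}
Heavy tails are a liability in existing analyses, whose bounds deteriorate as the moments of $p$ grow \cite{source,meanfield}. Our results show that they are necessary for robustness to ill-conditioning. Appendix \ref{app:related} discusses earlier work in more detail.

Section \ref{sec:background} introduces the doubling constant and the estimator (Theorem \ref{thm:estimator}). Section \ref{sec:guarantees} states the upper bound, the lower bound and the characterization (Theorems \ref{thm:upper} and \ref{thm:lower}, Corollary \ref{cor:dichotomy}). Section \ref{sec:general} treats the optimization method in a general setting (Theorem \ref{thm:cut}), and Section \ref{sec:conclusion} lists limitations and open questions.

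\paragraph{Notation} We assume $d\ge2$ and write $\mathcal S^d_{++}$ for the symmetric positive definite matrices. For a matrix, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the absolute determinant, the operator norm and the Frobenius norm. For a real random variable, $\|Y\|_s=(\E|Y|^s)^{1/s}$. The letters $u,u'$ denote uniform random points of the unit sphere $\Sd$. The letters $C,c$ denote positive universal constants that may change between occurrences.

\section{Background on Black-Box Variational Inference}\label{sec:background}

\subsection{Elliptic families and their doubling constant}

A location-scale family is \textbf{elliptic} if $p$ is rotation invariant. Then $z=Ru$, where $R=\|z\|$ is independent of $u$. Rescaling $R$ does not change the family, so we normalize and assume throughout that
\[
\E R=1,\qquad m_3:=\E R^3<\infty .
\]

\begin{definition}
For $\eta\in[0,1]$, the \textbf{doubling constant} $\Delta_\eta=\Delta_\eta(p)$ is the least $\Delta\in[2,\infty]$ such that
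\begin{equation}\label{eq:doubling}
\forall t\ge0,\qquad \E(2R-t)_+\le\Delta\left(\E(R-t)_++\eta\right).
\end{equation}
\end{definition}

Thus $\Delta_0$ bounds the factor by which doubling the radius can increase the mean of a convex nondecreasing cost that vanishes at $0$. The slack $\eta$ discounts tails of size below $\eta$, and $\Delta_\eta$ is nonincreasing in $\eta$. The following examples are verified in Appendix \ref{app:aux}.

\begin{proposition}\label{prop:examples}\leavevmode
\begin{enumerate}[leftmargin=*]
\item If $p$ is log-concave (e.g.\ Gaussian, Laplace or uniform), then $m_3\le C$ and $\Delta_\eta\ge c\min\{2^d,1/\eta\}^c$.
\item If $p$ is a Student-$t$ density with $\nu\ge4$ degrees of freedom, then $m_3\le C$ and
\[c\min\{2^\nu,2^d,1/\eta\}^c\le\Delta_\eta\le2^\nu.\]
\item Let $p$ be arbitrary and $\alpha\in(0,1)$. Let $p_\alpha$ be obtained by multiplying $z$, with probability $\alpha$, by an independent factor $P$ with $\PP(P>x)=x^{-4}$ for $x\ge1$. Then $p_\alpha$ is within $\alpha$ of $p$ in total variation. After normalization, $\Delta_0(p_\alpha)\le16/\alpha$ and $m_3(p_\alpha)\le4m_3(p)$.
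\end{enumerate}
\end{proposition}

\subsection{Properties of the ELBO for log-concave targets}

\begin{definition}
For $\Gamma\ge2$, the class $\cC_d(\Gamma)$ consists of the convex functions $f:\R^d\to\R$ such that
\[
\forall x\in\R^d,\qquad \|x\|/\Gamma-\Gamma\le f(x)-f(0)\le\Gamma(1+\|x\|^2).
\]
\end{definition}

Every convex $f$ of at most quadratic growth with $\int e^{-f}<\infty$ belongs to some $\cC_d(\Gamma)$. This includes the smooth convex potentials of \cite{source}, as well as posteriors with Laplace priors or hinge losses. If $I\preceq\nabla^2f\preceq\kappa I$ and $\|\nabla f(0)\|\le\kappa$, one can take $\Gamma=2\kappa^2$.

For $\theta=(\mu,\Sigma)$, define the radial profile
\[
\phi_\theta(r)=\E f(\mu+r\Sigma u)-f(\mu).
\]
It is convex and even, and it vanishes at $0$, so it is nondecreasing on $[0,\infty)$. Since $\phi_\theta(r/2)\le\phi_\theta(r)/2$, we have $\cL(\mu,\Sigma/2)\le\cL(\theta)-\frac12\E\phi_\theta(R)+d\log2$. Hence
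\begin{equation}\label{eq:selfbound}
\E\phi_\theta(R)\le2\left(\cL(\theta)-\inf\cL\right)+2d\log2 .
\end{equation}
The optimality gap thus controls a first moment, with no constant that depends on $f$. The next lemma, proved in Appendix \ref{app:dilation}, bounds higher moments by a first moment at a larger radius. The doubling constant measures the cost of this enlargement.

\begin{lemma}\label{lem:dilation}
Let $h:\R^d\to[0,\infty)$ be convex with $h(0)=0$. For any $s\ge2$,
\[
\|h(u)\|_s\le C\,\E h(C\sqrt s\,u).
\]
\end{lemma}

\subsection{Objective and gradient estimation}\label{sec:estimator}

Fix $f\in\cC_d(\Gamma)$, an accuracy $\eps\in(0,\frac12]$ and a failure probability $\rho\in(0,\frac12]$. Set
\[
\Xi=\frac{d\,\Gamma m_3}{\eps\rho},\qquad H=\Xi^{C_1},\qquad\Theta=\left\{(\mu,\Sigma):\|\mu\|\le H,\ H^{-1}I\preceq\Sigma\preceq HI\right\},
\]
where $C_1$, like $C_2$ and $C_3$ below, is a large universal constant.

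Large radii are rare but may dominate \eqref{eq:P}. We therefore integrate over $R$ by quadrature and sample only the direction. Let $\delta=\eps/(8d)$ and define the nodes $r_j=\delta(1+\delta)^j$ for $0\le j\le J$, where $J$ is the first index with $r_J\ge\Xi^{C_2}$. Let $R'$ be the smallest node that is at least $\min\{R,r_J\}$, and put
\[
w_j=\PP(R'=r_j),\qquad F(\mu,\Sigma)=\E f(\mu+R'\Sigma u)-\log|\Sigma| .
\]
The following proposition is proved in Appendix \ref{app:discrete}.

\begin{proposition}\label{prop:discrete}
The function $F$ has a global minimizer $\theta^*=(\mu^*,\Sigma^*)$, and $\Theta$ contains the ball of radius $1/H$ around it. Writing $G(\theta)=F(\theta)-F(\theta^*)$, we have
\[
\forall\theta\in\Theta,\qquad\cL(\theta)-\inf\cL\le G(\theta)+\eps/2 .
\]
\end{proposition}

We spend about $N$ samples on each dyadic range of radii, however small its probability. Discard the nodes with $w_j=0$, and let $\bar w_j$ be the total weight of the nodes in the interval $[2^l,2^{l+1})$, $l\in\mathbb Z$, that contains $r_j$. Draw $n_j=\lceil Nw_j/\bar w_j\rceil$ independent uniform directions $u_{ji}$ at node $j$, and set
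\begin{equation}\label{eq:Fhat}
\hat F(\mu,\Sigma)=\sum_j\frac{w_j}{n_j}\sum_{i=1}^{n_j}\frac{f(\mu+r_j\Sigma u_{ji})+f(\mu-r_j\Sigma u_{ji})}{2}-\log|\Sigma| .
\end{equation}
This is a convex function with mean $F$. Its value and a subgradient at a point are obtained from
\begin{equation}\label{eq:cost}
2\sum_jn_j\le C(N+d/\eps)\log\Xi
\end{equation}
\emph{first-order queries}, each of which returns $f(x)$ and an arbitrary element of $\partial f(x)$.

\begin{theorem}\label{thm:estimator}
Let $\Delta\ge\Delta_\eta$ with $\eta=\Xi^{-C_3}$. Let $2\le s\le\Xi$, $\eps'=\eps/6$ and $\omega\ge d/\eps'$. If $N\ge\Delta^{C\log s}\,\omega^{8/s}\,d/\eps$, then for every $\theta\in\Theta$,
\[
\PP\left(\big|\hat F(\theta)-\hat F(\theta^*)-G(\theta)\big|>\tfrac14\big(G(\theta)+\eps'\big)\right)\le\frac1\omega .
\]
\end{theorem}

The proof is in Appendix \ref{app:estimator}. Lemma \ref{lem:dilation} and \eqref{eq:selfbound} alone would lead to batches of order $(d/\eps)^2$. The order $d/\eps$ comes from a variance inequality for convex functions on the sphere, proved in Appendix \ref{app:sphere}.

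\section{Guarantees for Black-Box Variational Inference}\label{sec:guarantees}

The algorithm runs Vaidya's cutting-plane method on $\Theta$ for $O(d^2\log\Xi)$ iterations. Each cut is a subgradient of a fresh copy of \eqref{eq:Fhat}, and one more copy is used to select the output. Section \ref{sec:general} gives the details. The only prior information needed about the target is the bound $\Gamma$.

\begin{theorem}\label{thm:upper}
Let $p$ be an elliptic base density, let $\Delta\ge\Delta_\eta(p)$ with $\eta=\Xi^{-C_3}$, and let $2\le s\le\Xi$. For every $f\in\cC_d(\Gamma)$, the algorithm returns an $\eps$-solution of \eqref{eq:P} with probability at least $1-\rho$, using at most
\[
E=\Delta^{C\log s}\left(\frac{d\log\Xi}{\eps\rho}\right)^{C/s}\frac{d^3}{\eps}\log^2\Xi
\]
first-order queries. Given the weights $w_j$, the number of arithmetic operations is polynomial in $E$. If only values of $f$ are available, $(d+1)E$ of them suffice.
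\end{theorem}

The proof is in Appendix \ref{app:upper}. With $s=2$ and constant $\rho$, the bound is polynomial in $\Delta$, $d$, $1/\eps$ and $\log(\Gamma m_3)$. With $s=\log\frac{d\log\Xi}{\eps\rho}$, Proposition \ref{prop:examples} gives the following rate.

\begin{corollary}\label{cor:student}
For the Student-$t$ family with $\nu\ge4$ degrees of freedom and any $f\in\cC_d(\Gamma)$, an $\eps$-solution is found with probability at least $1-\rho$ using at most
\[
\frac{d^3}{\eps}\,\log^2\Xi\,\left(\log\frac{d\log\Xi}{\eps\rho}\right)^{C\nu}
\]
first-order queries, where $\Xi\le Cd\,\Gamma/(\eps\rho)$.
\end{corollary}

A power of the doubling constant is also necessary. This holds even for smooth, strongly convex potentials with a known minimizer, and even if each query returns derivatives of all orders.

\begin{theorem}\label{thm:lower}
Let $p$ be an elliptic base density, let $\eta\in(0,1]$, and set $\kappa=Cd^2m_3/\eta^2$. Consider a randomized algorithm that evaluates $f$ and all its derivatives at no more than $E$ adaptively chosen points. Suppose that it returns a $1$-solution of \eqref{eq:P} with probability at least $2/3$ for every $f\in C^\infty$ with $I\preceq\nabla^2f\preceq\kappa I$ and $\nabla f(0)=0$. Then
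\[
E\ge\frac{\min\{\Delta_\eta(p),e^d\}^c}{C\log d}-1 .
\]
\end{theorem}

The proof, in Appendix \ref{app:lower}, hides a direction behind a spherical wall, as Park, Jang and Chen \cite{park} do for Gaussians. In that case their exponent is better than ours. What is new is that the bound holds for every radial law and involves the same quantity as Theorem \ref{thm:upper}.

To compare the two theorems, let $(p_d)_{d\ge2}$ be a sequence of elliptic base densities on $\R^d$. Call it \textbf{tractable} if, for every integer $a\ge1$, some algorithm with $d^{O(1)}$ first-order queries finds a $d^{-a}$-solution with probability at least $2/3$ for every $f\in\cC_d(\exp(d^a))$. This is the usual regime of polynomial-time convex optimization, in which the parameters of the problem have polynomially many digits.

\begin{corollary}\label{cor:dichotomy}
Assume $m_3(p_d)\le e^{O(d)}$. The sequence $(p_d)$ is tractable if and only if
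\[
\Delta_{\exp(-d^a)}(p_d)=d^{O(1)}\qquad\text{for every integer }a\ge1 .
\]
In particular:
\begin{enumerate}[leftmargin=*]
\item no sequence of log-concave base densities is tractable;
\item Student-$t$ densities with $\nu_d\ge4$ degrees of freedom are tractable if and only if $\nu_d=O(\log d)$;
\item every sequence becomes tractable after the modification in Proposition \ref{prop:examples}(3), for any choice of $\alpha\ge d^{-O(1)}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:aux}.

\begin{remark}
The main convergence theorem of \cite{source} assumes a log-concave base density. By the first item, no choice of preconditioner, batch size or gradient estimator can make its bound polylogarithmic in the conditioning while keeping it polynomial in $d$.
\end{remark}

\begin{remark}
Theorem \ref{thm:upper} also gives information on Gaussian VI. Before normalization, the objectives for $p$ and $p_\alpha$ satisfy $\cL_p(\theta)\le\cL_{p_\alpha}(\theta)\le\cL_p(\theta)+\alpha\,\E\phi_\theta(PR)$. Suppose $\E\phi_\theta(PR)\le\tau$ at a minimizer of $\cL_p$, for a known $\tau\ge1$. With $\alpha=\eps/\tau$, an $\eps$-solution for $p_\alpha$ is then a $2\eps$-solution for $p$. For any $p$, the cost is therefore polynomial in $d$, $1/\eps$, $\log(\Gamma m_3)$ and the affine invariant bound $\tau$.
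\end{remark}

\section{Convergence of Minibatch Cutting Planes under Assumption \eqref{eq:RE}}\label{sec:general}

We now consider an arbitrary convex function $F$ on a compact convex set $\Theta\subset[-\bar H,\bar H]^D$. Let $\theta^*$ be a minimizer and $G=F-F(\theta^*)$. The following assumption takes the place of the Blum-Gladyshev condition.

\begin{definition}
A random convex function $\hat F$ satisfies the \textbf{relative error} condition with parameters $(\eps',\omega)$ if, for every $\theta\in\Theta$,
\begin{equation}\label{eq:RE}\tag{RE}
\PP\left(\big|\hat F(\theta)-\hat F(\theta^*)-G(\theta)\big|>\tfrac14\big(G(\theta)+\eps'\big)\right)\le\frac1\omega .
\end{equation}
\end{definition}

We use Vaidya's method in the following form \cite{vaidya}; see also \cite[Section~2.3]{bubeck}.

\begin{lemma}[Vaidya]\label{lem:vaidya}
For $0<\varrho\le\bar H/2$, there is a deterministic procedure with $K=O(D\log(D\bar H/\varrho))$ rounds and a number of arithmetic operations polynomial in $K$, with the following property. In round $k$ it proposes $\theta^k\in\R^D$ and receives a nonzero vector $g^k$. At the end, the set
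\[
\left\{\theta\in[-\bar H,\bar H]^D:\ip{g^k}{\theta-\theta^k}\le0\text{ for all }k\le K\right\}
\]
contains no ball of radius $\varrho$.
\end{lemma}

Call $g$ an $\eps_0$-subgradient of $\hat F$ at $\theta'$ if $\hat F(\theta)\ge\hat F(\theta')+\ip{g}{\theta-\theta'}-\eps_0$ for all $\theta\in\Theta$. Given independent copies $\hat F_1,\dots,\hat F_{K+1}$ of $\hat F$, the method proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item If $\theta^k\notin\Theta$, let $g^k$ define a hyperplane that separates $\theta^k$ from $\Theta$.
\item If $\theta^k\in\Theta$, compute a vector $g^k$ that is an $(\eps'/8)$-subgradient of $\hat F_k$ at $\theta^k$ with conditional probability at least $1-1/\omega$. If $g^k=0$, replace it by any unit vector.
\item After $K$ rounds, return the iterate $\hat\theta$ that minimizes $\hat F_{K+1}$ among those in $\Theta$. If there is none, return any point of $\Theta$.
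\end{enumerate}

\begin{theorem}\label{thm:cut}
Assume that $\hat F$ satisfies \eqref{eq:RE}, that $\Theta$ contains the ball of radius $\varrho$ around $\theta^*$, and that almost surely $\hat F\le\hat F(\theta^*)+\eps'/4$ on this ball. Then $G(\hat\theta)\le3\eps'$ with probability at least $1-3K/\omega$.
\end{theorem}

The proof is in Appendix \ref{app:cut}. The vectors $g^k$ need not be close to subgradients of $F$. They only need to be reliable in the direction of $\theta^*$, which is why the batch size can be much smaller than the number of parameters.

\section{Conclusion and Perspectives}\label{sec:conclusion}

On log-concave targets, BBVI can enjoy the same kind of guarantee as convex optimization and sampling: polynomial in the dimension, polylogarithmic in the conditioning, and free of smoothness assumptions. Among elliptic families, the doubling constant determines when it does.

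These results have limitations. They concern the error relative to the best member of the chosen family, and the best Student-$t$ approximation of a target may be worse than the best Gaussian one. The upper and lower bounds agree only up to polynomial factors and powers, and we do not know whether $d^3/\eps$ is optimal. The arithmetic cost of a cutting-plane method in $d(d+3)/2$ variables is a polynomial of high degree, so the algorithm is not a practical substitute for SGD.

It would be useful to obtain similar guarantees from a cheap preconditioned iteration based on \eqref{eq:Fhat}. Another open question is to find the analogue of the doubling constant for base densities that are not rotation invariant.

\appendix

\section{Related works}\label{app:related}

\paragraph{Upper bounds for BBVI.} Convergence of SGD on location-scale families was established in \cite{domke,kim}. It was extended to dynamic batching and preconditioning in \cite{source}, and to last iterates in \cite{last}. For Gaussians, Hessian-based estimators give bounds whose leading term is linear in $\kappa$ \cite{diao,price}. Lai and Chen \cite{lai} show that natural gradient methods depend only on the condition number in the best linear coordinates. Their local rates with exact expectations are polylogarithmic in it when $d$ is fixed, while their query bounds are polynomial. Theorem \ref{thm:upper} also handles ill-conditioning that no linear change of variables removes.

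\paragraph{Lower bounds.} The closest result is the $\kappa^{1-o(1)}$ bound of \cite{park} for Gaussian VI in dimension $\Theta(\log^2\kappa)$. That work obtains faster rates by restricting the variation of the Hessian of the target. We leave the class of targets unrestricted in this respect and change the family.

\paragraph{Heavy tails and variance reduction.} Defensive mixtures \cite{hesterberg} and overdispersed proposals \cite{ruiz} are established ways to stabilize importance sampling. They change the sampling law and keep the objective, so Theorem \ref{thm:lower} applies to them. To escape it, the heavy tail must be part of the variational family.

\paragraph{Tools.} Vaidya's method with minibatch subgradients is studied in \cite{gladin}. Condition \eqref{eq:RE} is modeled on the Bernstein condition of statistical learning \cite{bartlett}. Lemma \ref{lem:dilation} is a variant of the classical derivation of moment comparisons from dilation inequalities \cite{ms,lo}. The simulation of subgradients by finite differences at a randomly perturbed point follows \cite{lsv}.

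\section{Technical proofs}

We use two standard facts about the sphere. For some $c_0\in(0,\frac12]$,
\begin{align}
\PP(u_1>\tau)&\ge c_0e^{-2d\tau^2}&&\text{if }0\le\tau\le\tfrac12,\label{eq:cap}\\
\PP(\operatorname{dist}(u,S)>\tau)&\le2e^{-cd\tau^2}&&\text{if }\PP(u\in S)\ge\tfrac12 .\label{eq:levy}
\end{align}
The first follows by integrating the density of the coordinate $u_1$, which is at least $c\sqrt d\,(1-x^2)^{(d-3)/2}$, over $[\tau,\tau+1/(4\sqrt d)]$. The second is L\'evy's concentration inequality \cite{ms}.

\subsection{Proof of Lemma \ref{lem:dilation}}\label{app:dilation}

Let $b=C\sqrt s\ge2$. For $\lambda>0$, let $S=\{x:h(bx)\le\lambda\}$ and $q(\lambda)=\PP(u\notin S)$. We claim that
\begin{equation}\label{eq:tailpower}
\PP(h(u)>\lambda)=\PP(u\notin bS)\le2\left(q(\lambda)/c_0\right)^s .
\end{equation}
We may assume $q(\lambda)\le\frac12$. Let $\tau$ be the radius of the largest ball centered at $0$ inside the closed convex set $S$. If $\tau\ge\frac12$, the left side vanishes. Otherwise $S$ lies in a halfspace whose boundary is at distance $\tau$ from $0$, so $q(\lambda)\ge c_0e^{-2d\tau^2}$ by \eqref{eq:cap}. The set $bS=S+(b-1)S$ contains the $(b-1)\tau$-neighborhood of $S$. Hence \eqref{eq:levy} gives $\PP(u\notin bS)\le2e^{-2sd\tau^2}$ when $C$ is large, which proves \eqref{eq:tailpower}.

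Both $\sup_\lambda\lambda q(\lambda)$ and $\int_0^\infty q$ are at most $\E h(bu)$. Therefore
\[
\E h(u)^s\le2sc_0^{-s}\int_0^\infty(\lambda q(\lambda))^{s-1}q(\lambda)\,d\lambda\le2sc_0^{-s}\left(\E h(bu)\right)^s .
\]
Taking $s$-th roots concludes the proof.\qed

\subsection{Proof of Proposition \ref{prop:discrete}}\label{app:discrete}

Assume without loss of generality that $f(0)=0$. Comparing $f(x)$ with the values of $f$ at distance $1+\|x\|$ from $x$ gives
\begin{equation}\label{eq:grad}
\|g\|\le6\Gamma(1+\|x\|)\qquad\text{for all }g\in\partial f(x).
\end{equation}
We have $\min\{R,r_J\}\le R'\le(1+\delta)R+\delta$. For any $C_2\ge1$, it follows that $\E R'\ge1-m_3/r_J^2\ge\frac12$ and $\E (R')^3\le Cm_3$.

\paragraph{Existence.} By Jensen's inequality, symmetry and $\E|u_1|\ge1/d$,
\[
F(\mu,\Sigma)\ge\Gamma^{-1}\max\left\{\|\mu\|,\|\Sigma\|/(2d)\right\}-\Gamma-\log|\Sigma| .
\]
Also $F(0,I)\le\Xi^C$ and $\log|\Sigma|\le d\log\|\Sigma\|$. On the sublevel set $\{F\le F(0,I)\}$ we thus have $\|\mu\|,\|\Sigma\|\le\Xi^C$, and $|\Sigma|$ is bounded away from $0$. This set is compact, so a minimizer $\theta^*$ exists.

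\paragraph{Optimality conditions.} For $m\in\R^d$ and $A\in\R^{d\times d}$, define
\begin{equation}\label{eq:hj}
h_j(y)=f(\mu^*+r_j\Sigma^*y),\qquad\cE(m,A)=\sum_jw_j\,\E h_j(m/r_j+Au).
\end{equation}
The function $\cE$ is convex, and $\cE(m,AO)=\cE(m,A)$ for orthogonal $O$. By the polar decomposition of $\Sigma^*A$ and the minimality of $\theta^*$, we have $\cE(m,A)\ge\cE(0,I)+\log|A|$ for every invertible $A$. Taking directional derivatives at $(0,I)$ and using convexity,
\begin{equation}\label{eq:subgrad}
\cE(m,A)\ge\cE(0,I)+\tr(A-I)\qquad\text{for all }m,A .
\end{equation}
A subgradient of a finite expectation of finite convex functions is the expectation of a measurable selection of their subgradients \cite{rw}. Hence there are measurable selections $a_j(u)\in\partial h_j(u)$ with
\begin{equation}\label{eq:KKT}
\sum_j\frac{w_j}{r_j}\E a_j(u)=0,\qquad\sum_jw_jM_j=I,\qquad\text{where }M_j=\E\left[a_j(u)u^T\right].
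\end{equation}
Since $a_j(u)\in r_j\Sigma^*\partial f(\mu^*+r_j\Sigma^*u)$, the second identity and \eqref{eq:grad} give $\|(\Sigma^*)^{-1}\|\le\Xi^C$. The exponents obtained so far do not depend on $C_2$. For $C_1$ large, $\Theta$ therefore contains the stated ball.

\paragraph{Quadrature error.} Let $\phi$ be convex and nondecreasing. The variable $(1+\delta)R+\delta$ is a convex combination of $(1+2\delta)R$ and its mean. By Jensen's inequality,
\begin{equation}\label{eq:round}
\E\phi(R')\le\E\phi((1+2\delta)R).
\end{equation}
Thus $F(\mu,\Sigma)\le\cL(\mu,(1+2\delta)\Sigma)+2d\delta$ everywhere, and $F(\theta^*)\le\inf\cL+\eps/4$. For $\theta\in\Theta$ we have $\phi_\theta(r)\le\Xi^C(1+r^2)$, so
\[
\cL(\theta)-F(\theta)\le\E\left[\phi_\theta(R)\mathbf 1_{R>r_J}\right]\le\Xi^C/r_J\le\eps/4
\]
when $C_2$ is large. Adding the two bounds concludes the proof.\qed

\subsection{A variance inequality on the sphere}\label{app:sphere}

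Throughout this section, $s\ge2$, $\omega\ge\max\{d,3\}$ and $\ell=\omega^{2/s}\log\omega$. We begin with an interpolation lemma.

\begin{lemma}\label{lem:interp}
Let $Y$ be a symmetric random variable with $\|Y\|_s\le\Lambda$. Suppose that for every integer $n\ge1$,
\[
Y\le U_n/n+Z_n+W_n,\qquad\text{with }\ \|U_n\|_s\le\Lambda,\quad\|Z_n\|_1\le n\gamma,\quad\E W_n^2\le Q .
\]
Then $\E Y^2\le C\ell\,(\Lambda\gamma+Q+\Lambda^2/\omega)$.
\end{lemma}

\begin{proof}
Let $\bar\Lambda=\omega^{1/s}\Lambda$. For $0<\lambda\le\bar\Lambda$, take $n=\lceil3\bar\Lambda/\lambda\rceil\le4\bar\Lambda/\lambda$. By Markov's inequality,
\[
\PP(Y>\lambda)\le\PP(U_n>\bar\Lambda)+\PP(Z_n>\lambda/3)+\PP(W_n>\lambda/3)\le\frac1\omega+\frac{12\bar\Lambda\gamma+9Q}{\lambda^2}.
\]
Write $\E Y^2=\int_0^\infty4\lambda\,\PP(Y>\lambda)\,d\lambda$. The range $\lambda\le\bar\Lambda/\sqrt\omega$ contributes at most $2\bar\Lambda^2/\omega$. The range $\lambda\ge\bar\Lambda$ contributes at most $\Lambda^s/\bar\Lambda^{s-2}=\bar\Lambda^2/\omega$. The remaining range contributes at most $2\bar\Lambda^2/\omega+2(12\bar\Lambda\gamma+9Q)\log\omega$.
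\end{proof}

Let $h:\R^d\to\R$ be convex, let $a(u)\in\partial h(u)$ be a measurable selection on $\Sd$, and let $a_\circ\in\partial h(0)$. Define
\begin{gather*}
\tilde h(y)=h(y)-h(0)-\ip{a_\circ}{y}\ge0,\qquad\tilde a=a-a_\circ,\qquad\Lambda=\|\tilde h(3u)\|_s,\qquad M=\E\left[a(u)u^T\right],\\
D_h(y,u)=h(y)-h(u)-\ip{a(u)}{y-u}\ge0 .
\end{gather*}
Monotonicity of $\partial h$ gives $\ip{\tilde a(u)}{u}\ge0$. Applied to $u$ and its reflection across $v^\perp$, it also gives $v^TMv\ge0$ for all $v$.

\paragraph{A moment bound.} For uniform $u,u'$ with any joint law, and for any matrix $B$,
\begin{equation}\label{eq:apriori}
\|\ip{\tilde a(u)}{Bu'}\|_s\le2\|B\|\Lambda .
\end{equation}
Indeed, suppose $\|B\|=1$. The subgradient inequality and convexity give
\[
|\ip{\tilde a(u)}{Bu'}|\le\tilde h(u+Bu')+\tilde h(u-Bu')\le\tilde h(2u)+\tfrac12\tilde h(2Bu')+\tfrac12\tilde h(-2Bu').
\]
Since $\pm B$ is a convex combination of orthogonal matrices, $\|\tilde h(\pm2Bu')\|_s\le\|\tilde h(2u)\|_s\le\Lambda$. This proves \eqref{eq:apriori}. Taking $B=I$ and $u'$ independent of $u$, we find that $\|\tilde a(u)\|$ has $L^s$ norm at most $2\sqrt d\,\Lambda$.

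\paragraph{Chaining along a great circle.} Let $u,u'$ be independent. Write $u'=u\cos\vartheta+e\sin\vartheta$, where $\vartheta\in[0,\pi]$ and $(u,e)$ is a uniform orthonormal pair independent of $\vartheta$. For $0\le i\le n$, let $(u^i,e^i)$ be the pair $(u,e)$ rotated by the angle $i\vartheta/n$ in its plane $\Pi$. Each $(u^i,e^i)$ is a uniform orthonormal pair, and $u^0=u$, $u^n=u'$. Put
\[
U=\tilde h(3u)+\tilde h(-3u)+\tilde h(3e)+\tilde h(-3e),\qquad\text{so that }\|U\|_s\le4\Lambda .
\]
The square with vertices $\pm3u,\pm3e$ contains the disc of radius $2$ in $\Pi$. For every unit vector $x\in\Pi$, we thus have
\begin{equation}\label{eq:plane}
\ip{\tilde a(u^i)}{x}\le\tilde h(u^i+x)\le U .
\end{equation}
The first and second differences of $(u^i)$ lie in $\Pi$ and have norms at most $\pi/n$ and $\pi^2/n^2$. Summation by parts and \eqref{eq:plane} give
\begin{equation}\label{eq:turning}
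\sum_{i=1}^nD_h(u^{i-1},u^i)\le\sum_{i=1}^n\ip{\tilde a(u^i)-\tilde a(u^{i-1})}{u^i-u^{i-1}}\le\frac{(2\pi+\pi^2)U}{n}\le\frac{17U}n .
\end{equation}
Next, for any $y$, the inequality $D_h(y,u^i)\ge0$ can be rewritten as
\[
\ip{a(u^i)-a(u^{i-1})}{y-u^{i-1}}\le D_h(y,u^{i-1})+D_h(u^{i-1},u^i).
\]
Let $\zeta:\Sd\to\R^d$ be continuous, let $\bar a\in\R^d$ be any fixed vector, and set $\xi(u)=\ip{a(u)-\bar a}{\zeta(u)}$. Take $y=u^{i-1}+\zeta(u^{i-1})$, sum over $i$, and use \eqref{eq:turning}. This yields
\begin{equation}\label{eq:chain}
\xi(u')-\xi(u)\le\frac{17U}n+\sum_{i=0}^{n-1}D_h\big(u^i+\zeta(u^i),u^i\big)+\sum_{i=1}^n\ip{a(u^i)-\bar a}{\zeta(u^i)-\zeta(u^{i-1})} .
\end{equation}
We apply \eqref{eq:chain} twice: first to a tangential displacement, then to an affine one.

\begin{lemma}\label{lem:directional}
For every unit vector $v$, $\ \frac1d\Var\ip{a(u)}{v}\le C\ell\left(\Lambda\,v^TMv+\Lambda^2/d\right)$.
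\end{lemma}

\begin{proof}
If $\Lambda=0$, then $a$ is constant, so assume $\Lambda>0$. Let $\Phi_t$ be the flow on $\Sd$ of the vector field $V(u)=v-\ip vu u$, and let $\zeta(u)=\Phi_t(u)-u$. In this proof, $O(\cdot)$ refers to $t\to0$, with deterministic constants that may depend on $h$ and $d$. Differentiating the flow gives
\[
\zeta(u)=tV(u)-\tfrac{t^2}2\left(\|V(u)\|^2u+\ip vuV(u)\right)+O(t^3),
\]
and $\zeta/t=V+O(t)$ in $C^1$. The spherical divergence of $V$ is $-(d-1)\ip vu$. Hence the law of $\Phi_t(u)$ has density $1+t(d-1)\ip v\cdot+O(t^2)$.

The map $t\mapsto\tilde h(\Phi_t(u))$ is Lipschitz. Wherever it is differentiable, the subgradient inequality forces its derivative to be $\ip{\tilde a}{V}(\Phi_t(u))$. Integrating in $t$,
\[
\E\tilde h(\Phi_t(u))-\E\tilde h(u)=t\,\E\ip{\tilde a}V+\tfrac{t^2}2(d-1)\E\left[\ip vu\ip{\tilde a}V\right]+O(t^3).
\]
Subtracting $\E\ip{\tilde a}\zeta$, we obtain
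\begin{align}
\E D_h(u+\zeta(u),u)&=\tfrac{t^2}2\left(d\,\E\left[\ip vu\ip{\tilde a}V\right]+\E\left[\|V\|^2\ip{\tilde a}u\right]\right)+O(t^3)\notag\\
&\le\tfrac{t^2}2\left(d\,v^TMv+2\Lambda\right)+O(t^3),\label{eq:flow}
\end{align}
where we used $\ip{\tilde a}u\ge0$ and \eqref{eq:apriori}.

Let $Y=\ip{a(u')-a(u)}v/\sqrt d$. It is symmetric, and $\|Y\|_s\le4\Lambda$. Apply \eqref{eq:chain} with $\bar a=a_\circ$ and $n'$ steps, and divide by $t$. The vectors $v-V(u)$ and $v-V(u')$ lie in $\Pi$ and have norm at most $1$. The vectors $V(u^i)-V(u^{i-1})$ lie in $\Pi$ and have norm at most $2\pi/n'$. By \eqref{eq:plane},
\[
\sqrt d\,Y\le\frac{17U}{n't}+\frac1t\sum_{i=0}^{n'-1}D_h\big(u^i+\zeta(u^i),u^i\big)+(2\pi+2)U+O(t),
\]
uniformly in $n'$. Given $n\ge1$, choose $t=n/(n'\sqrt d)$ with $n'$ large, and include the $O(t)$ term in $Z_n$. By \eqref{eq:flow}, the hypothesis of Lemma \ref{lem:interp} holds with $C\Lambda$ in place of $\Lambda$, with $\gamma=v^TMv+2\Lambda/d$, and with $Q=C\Lambda^2/d$. Since $\omega\ge d$ and $\E Y^2=\frac2d\Var\ip{a(u)}v$, the claim follows.
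\end{proof}

For a function $g$, write $g^{\rm ev}(y)=\frac12(g(y)+g(-y))$.

\begin{lemma}\label{lem:variance}
Let $m\in\R^d$, $B\in\R^{d\times d}$ and $h'(y)=h(y+m+By)$. Define
\[
\psi=(h'-h)^{\rm ev},\qquad\gamma=\E D_h(u+m+Bu,u),\qquad\Lambda'=(1+\|B\|)\Lambda+\|(h')^{\rm ev}(u)-h'(0)\|_s .
\]
Then $\|\psi(u)-\E\psi(u)\|_s\le2\Lambda'$, and
\[
\Var\psi(u)\le C\ell^2\left(\Lambda'\gamma+\Lambda\tr(B^TMB)+\frac{\Lambda^2\|B\|_F^2}{d}+\frac{(\Lambda')^2}{\omega}\right).
\]
\end{lemma}

\begin{proof}
Up to an additive constant, $\psi$ equals $\big((h')^{\rm ev}-h'(0)\big)-\tilde h^{\rm ev}$. This gives the first claim. It also shows that the symmetric variable $Y=\psi(u')-\psi(u)$ satisfies $\|Y\|_s\le2\Lambda'$.

Take $\zeta(u)=m+Bu$ and $\bar a=\E a(u)$. Then
\[
h'(u)-h(u)=D_h(u+\zeta(u),u)+\xi(u)+\ip{\bar a}{\zeta(u)},
\]
and the even part of the last term is constant. Since $D_h\ge0$, the variable $Y$ is at most the average of
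\[
D_h(u'+\zeta(u'),u')+\xi(u')-\xi(u)
\]
and the same expression for $(-u,-u')$. The two pairs have the same law, so it suffices to decompose this expression as in Lemma \ref{lem:interp}. We use \eqref{eq:chain}.

The $D_h$ terms have total mean $(n+1)\gamma\le2n\gamma$, and they form $Z_n$. For the last sum in \eqref{eq:chain}, note that $u^i-u^{i-1}=(1-\cos\frac\vartheta n)u^i+\sin\frac\vartheta n\,e^i$. This sum is therefore at most
\[
\frac{\pi^2}{2n^2}\sum_{i=1}^n\left|\ip{a(u^i)-\bar a}{Bu^i}\right|+\frac\pi n\sum_{i=1}^n\left|\ip{a(u^i)-\bar a}{Be^i}\right| .
\]
We have $a-\bar a=\tilde a-\E\tilde a$. By \eqref{eq:apriori} and Jensen's inequality, the first term has $L^s$ norm at most $C\|B\|\Lambda/n$. Together with $17U/n$, it forms $U_n/n$. The second term is $W_n$. Given $u^i$, the vector $e^i$ is uniform on the unit sphere of $(u^i)^\perp$. Applying Lemma \ref{lem:directional} to the columns of $B$,
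\[
\E W_n^2\le\frac{\pi^2}{d-1}\E\left\|B^T(a(u)-\bar a)\right\|^2\le C\ell\left(\Lambda\tr(B^TMB)+\frac{\Lambda^2\|B\|_F^2}d\right).
\]
Lemma \ref{lem:interp}, with $C\Lambda'$ in place of $\Lambda$, now bounds $\E Y^2=2\Var\psi(u)$ as claimed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:estimator}}\label{app:estimator}

Fix $\theta=(\mu,\Sigma)\in\Theta$, and write
\[
G=G(\theta),\qquad m=(\Sigma^*)^{-1}(\mu-\mu^*),\qquad A=(\Sigma^*)^{-1}\Sigma,\qquad B=A-I .
\]
At node $j$, apply Lemma \ref{lem:variance} to the function $h_j$ of \eqref{eq:hj}, the selection $a_j$ of \eqref{eq:KKT}, and the pair $(m/r_j,B)$. Note that $h_j'(y)=f(\mu+r_j\Sigma y)$. Denote the resulting quantities by $\psi_j,\gamma_j,\Lambda_j,\Lambda_j'$. Then
\[
X:=\hat F(\theta)-\hat F(\theta^*)-G=\sum_j\sum_{i=1}^{n_j}X_{ji},\qquad X_{ji}=\frac{w_j}{n_j}\big(\psi_j(u_{ji})-\E\psi_j(u)\big),
\]
and the $X_{ji}$ are independent and centered.

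\paragraph{Step 1: the gap controls $\gamma_j$ and $B$.} We claim that
\begin{equation}\label{eq:step1}
\sum_jw_j\gamma_j\le G,\qquad\|B\|_F^2\le6G(1+G).
\end{equation}
We have $G=\cE(m,A)-\cE(0,I)-\log|A|$. By \eqref{eq:KKT}, $\sum_jw_j\gamma_j=\cE(m,A)-\cE(0,I)-\tr B$. The matrix $A$ is a product of two positive definite matrices, so its eigenvalues are positive and $\log|A|\le\tr B$. This proves the first inequality.

Let $\sigma_i$ be the singular values of $A$, and let $x_i=\sigma_i-1-\log\sigma_i\ge0$. Apply \eqref{eq:subgrad} to $AO$, with $O$ orthogonal and $\tr(AO)=\sum_i\sigma_i$. This gives $\sum_ix_i\le G$. From $x_i\ge(\sigma_i-1)^2/(2\max\{1,\sigma_i\})$ we get $(\sigma_i-1)^2\le4x_i+4x_i^2$. Hence
\[
\|B\|_F^2=\sum_i\sigma_i^2-d-2\tr B\le\sum_i(\sigma_i^2-1-2\log\sigma_i)=\sum_i\left((\sigma_i-1)^2+2x_i\right)\le6G+4G^2 .
\]

\paragraph{Step 2: the gap controls $\Lambda_j$ and $\Lambda_j'$.} Let $\phi$ be convex and nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi(r)\le\beta(1+r^2)$. Let $T=\eta^{-1/2}$. Let $\phi_T\le\phi$ agree with $\phi$ on $[0,T]$ and continue affinely with the left slope at $T$. Then $\phi_T$ is an integral of the functions $(r-t)_+$ against a positive measure of mass at most $\phi(2T)/T\le5\beta T$. By \eqref{eq:doubling},
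\[
\E\phi(2R)\le\E\phi_T(2R)+8\beta\,\E\left[R^2\mathbf 1_{2R>T}\right]\le\Delta\left(\E\phi(R)+21\beta m_3\sqrt\eta\right).
\]
Let $2\le b\le C\sqrt s$. Apply this inequality successively to $\phi_\theta(2^i\,\cdot)$ for $0\le i<\lceil\log_2(2b)\rceil$. Each time $\beta\le\Xi^C$, so $21\beta m_3\sqrt\eta\le1$ when $C_3$ is large. Together with \eqref{eq:round}, \eqref{eq:selfbound} and Proposition \ref{prop:discrete}, this gives
\begin{equation}\label{eq:dilated}
\E\phi_\theta(bR')\le\E\phi_\theta(2bR)\le\Delta^{C\log s}\left(\E\phi_\theta(R)+1\right)\le\Delta^{C\log s}(d+G).
\end{equation}
The same holds at $\theta^*$, with $G=0$.

By Lemma \ref{lem:dilation},
\[
\Lambda_j\le C\phi_{\theta^*}(C\sqrt s\,r_j),\qquad\|(h_j')^{\rm ev}(u)-h_j'(0)\|_s\le C\phi_\theta(C\sqrt s\,r_j).
\]
All nodes in the dyadic interval of $r_j$ exceed $r_j/2$. Hence $\bar w_j\phi(r_j)\le\E\phi(2R')$ for any nonnegative nondecreasing $\phi$. Also $1+\|B\|\le C(1+G)$ by \eqref{eq:step1}. With $\Upsilon=\Delta^{C\log s}$, we deduce from \eqref{eq:dilated} that
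\begin{equation}\label{eq:step2}
\max_j\bar w_j\Lambda_j+\sum_jw_j\Lambda_j\le\Upsilon d,\qquad\max_j\bar w_j\Lambda_j'+\sum_jw_j\Lambda_j'\le\Upsilon d(1+G).
\end{equation}

\paragraph{Step 3: concentration.} Recall that $w_j/n_j\le\bar w_j/N$. Each $\tr(B^TM_jB)$ is nonnegative, and $\sum_jw_j\tr(B^TM_jB)=\|B\|_F^2$ by \eqref{eq:KKT}. Lemma \ref{lem:variance}, \eqref{eq:step1} and \eqref{eq:step2} then give
\begin{align*}
\sum_{j,i}\E X_{ji}^2\le\frac1N\sum_jw_j\bar w_j\Var\psi_j(u)&\le\frac{C\ell^2\Upsilon^2}N\left(dG(1+G)+\frac{d^2(1+G)^2}\omega\right)\\
&\le C\ell^2\Upsilon^2\frac d{N\eps'}(G+\eps')^2 .
\end{align*}
The last step uses $\omega\ge d/\eps'$ and $1+G\le(G+\eps')/\eps'$. Similarly,
\[
\sum_{j,i}\E|X_{ji}|^s\le\sum_jw_j\left(\frac{\bar w_j}N\right)^{s-1}(2\Lambda_j')^s\le\frac{\left(2\Upsilon d(1+G)\right)^s}{N^{s-1}} .
\]
Rosenthal's inequality \cite{jsz} states that, for independent centered variables,
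\[
\Big\|\sum X_{ji}\Big\|_s\le Cs\left[\Big(\sum\E X_{ji}^2\Big)^{1/2}+\Big(\sum\E|X_{ji}|^s\Big)^{1/s}\right].
\]
Write $N=\lambda d/\eps'$ with $\lambda\ge1$. Since $(d/\eps')N^{1/s-1}\le\omega^{1/s}\lambda^{-1/2}\le\ell\lambda^{-1/2}$, we obtain
\[
\|X\|_s\le Cs\Upsilon\ell\,\lambda^{-1/2}(G+\eps').
\]
Finally, $\ell\le s\omega^{3/s}$ and $\Delta\ge2$. If $\lambda\ge\Delta^{C\log s}\omega^{8/s}$, then $\|X\|_s\le\frac14\omega^{-1/s}(G+\eps')$. Markov's inequality for $|X|^s$ concludes the proof.\qed

\subsection{Proof of Theorem \ref{thm:cut}}\label{app:cut}

Each $\theta^k$ is independent of $\hat F_k$ and of $\hat F_{K+1}$. With probability at least $1-3K/\omega$, the following therefore holds for every iterate $\theta^k\in\Theta$: the error in \eqref{eq:RE} at $\theta^k$ is at most $\frac14(G(\theta^k)+\eps')$ for both $\hat F_k$ and $\hat F_{K+1}$, and the computed vector $g^k$ is an $(\eps'/8)$-subgradient. We work on this event.

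Suppose that every iterate in $\Theta$ has $G(\theta^k)>\eps'$. For such an iterate, $\hat F_k(\theta^k)-\hat F_k(\theta^*)>\eps'/2$. For any $\theta$ within distance $\varrho$ of $\theta^*$, it follows that
\[
\ip{g^k}{\theta-\theta^k}\le\hat F_k(\theta)-\hat F_k(\theta^k)+\frac{\eps'}8<\frac{\eps'}4-\frac{\eps'}2+\frac{\eps'}8<0 .
\]
So $g^k\ne0$, and the cut retains the ball around $\theta^*$. The cuts at iterates outside $\Theta$ retain it as well. This contradicts Lemma \ref{lem:vaidya}.

Hence some $\theta^k\in\Theta$ has $G(\theta^k)\le\eps'$. By the choice of $\hat\theta$,
\[
\tfrac34G(\hat\theta)-\tfrac14\eps'\le\hat F_{K+1}(\hat\theta)-\hat F_{K+1}(\theta^*)\le\hat F_{K+1}(\theta^k)-\hat F_{K+1}(\theta^*)\le\tfrac32\eps',
\]
which gives $G(\hat\theta)\le3\eps'$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We apply Theorem \ref{thm:cut} to the objects of Section \ref{sec:estimator}, with $D=d(d+3)/2$, $\bar H=2H$ and $\eps'=\eps/6$. By \eqref{eq:grad} and $r_J\le\Xi^C$, every realization of $\hat F$ is $\Xi^C$-Lipschitz on $\Theta$. By Proposition \ref{prop:discrete}, we may therefore take $\varrho=\Xi^{-C}$ and $K=\lceil Cd^2\log\Xi\rceil$.

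Set $\omega=8K/(\eps\rho)$, so that $\omega\ge d/\eps'$ and $3K/\omega\le\rho$. Choose the smallest $N$ allowed by Theorem \ref{thm:estimator}, so that \eqref{eq:RE} holds. With probability at least $1-\rho$ we get $G(\hat\theta)\le\eps/2$, and then $\hat\theta$ is an $\eps$-solution by Proposition \ref{prop:discrete}.

The method evaluates a copy of $\hat F$ at most $2K$ times. By \eqref{eq:cost}, this takes at most $CKN\log\Xi$ queries, which gives the stated bound. Separating a point from $\Theta$ takes polynomially many arithmetic operations, as does the rest of each iteration.

\paragraph{Using values only.} The function $f$ is $\Xi^C$-Lipschitz in the region that is queried. Let $0<\sigma\le1$. To replace a subgradient at $y$, draw $y'$ uniformly in $y+[0,\sigma]^d$ and compute the $d$ forward difference quotients of $f$ at $y'$ with step $\sigma^2$. This uses $d+1$ values.

Almost surely $\nabla f(y')$ exists, and it satisfies the subgradient inequality at $y$ up to an error $\Xi^C\sigma$. By convexity, the $l$-th quotient lies between $\partial_lf(y')$ and $\partial_lf(y'+\sigma^2e_l)$, where $e_l$ is the $l$-th basis vector. Integrating over the $l$-th coordinate of $y'$ shows that the mean difference between these two numbers is at most $\Xi^C\sigma$.

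The weights in \eqref{eq:Fhat} sum to one, and both $\Theta$ and the nodes have size at most $\Xi^C$. The resulting vector is therefore an $\eps_0$-subgradient of $\hat F$ for a random $\eps_0\ge0$ with $\E\eps_0\le\Xi^C\sigma$. If $\sigma$ is a sufficiently large negative power of $\Xi$, Markov's inequality gives $\PP(\eps_0>\eps'/8)\le1/\omega$. Thus Theorem \ref{thm:cut} still applies.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\tilde\Delta=\frac12\min\{\Delta_\eta,e^d\}$. We may assume that $\tilde\Delta\ge C\log^2d$ for a large $C$, since otherwise the claim is trivial. In particular $\tilde\Delta\ge4$. By the definition of $\Delta_\eta$, there is $t\ge0$ such that
\begin{equation}\label{eq:witness}
\lambda\,\E(2R-t)_+\ge\tilde\Delta,\qquad\text{where }\lambda=\left(\E(R-t)_++\eta\right)^{-1}.
\end{equation}
Since $\E(2R-t)_+\le2$ and $\E(R-t)_+\ge1-t$, we have $2\le\lambda\le1/\eta$ and $t\ge\frac12$. Define $\tau$ by $40\tau=\frac12\sqrt{(\log\tilde\Delta)/d}\le\frac12$. Then $\tau\ge1/(80\sqrt d)$, and \eqref{eq:cap} gives $\PP(u_1>40\tau)\ge c_0\tilde\Delta^{-1/2}$.

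\paragraph{The targets.} For $v\in\Sd\cup\{0\}$, define the even, convex and $(\lambda/\tau)$-Lipschitz function
\[
b_v(x)=\lambda\left(\max\left\{\|x\|,|\ip vx|/\tau\right\}-t\right)_+ .
\]
Let $\sigma=\tau/(16\lambda)$. Let $\chi$ be a smooth even probability density supported in the ball of radius $\sigma$, with $\int\|\nabla\chi\|\le Cd^2/\sigma$. A product of one-dimensional bumps has these properties. Put
\[
f_v(x)=\tfrac\beta2\|x\|^2+(b_v*\chi)(x),\qquad\beta=d/\E R^2\ge d/m_3 .
\]
Then $b_v\le b_v*\chi\le b_v+\frac1{16}$, $\nabla f_v(0)=0$, and
\[
\beta I\preceq\nabla^2f_v\preceq\left(\beta+Cd^2\lambda^2/\tau^2\right)I\preceq\beta\kappa I .
\]
Rescaling $x$ by $\sqrt\beta$ preserves optimality gaps and maps these functions into the class of the theorem. So we may work with the $f_v$ directly. If $\sigma_i$ are the eigenvalues of $\Sigma$, their objectives are
\[
\cL_v(\mu,\Sigma)=\frac d2+\frac\beta2\|\mu\|^2+\sum_{i=1}^d\left(\frac{\sigma_i^2-1}2-\log\sigma_i\right)+\E(b_v*\chi)(\mu+\Sigma z),
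\]
where every term is nonnegative.

\paragraph{No point is a $1$-solution for both $f_0$ and $f_v$.} Let $v\in\Sd$. We have $\cL_0(0,I)\le\frac d2+\frac{17}{16}$. A $1$-solution $(\mu,\Sigma)$ for $f_0$ therefore satisfies $-\frac12-\log\sigma_i\le\frac{33}{16}$ for all $i$, and so $\Sigma\succeq I/20$. By symmetry, convexity and \eqref{eq:witness},
\[
\cL_v(\mu,\Sigma)-\frac d2\ge\lambda\,\E\left(\frac{|\ip v{\Sigma z}|}\tau-t\right)_+\ge\lambda\,\PP(u_1>40\tau)\,\E(2R-t)_+\ge c_0\tilde\Delta^{1/2}.
\]
On the other hand, $\Sigma_v=I-(1-\tau)vv^T$ satisfies $b_v(\Sigma_vz)\le\lambda(R-t)_+$. Hence
\[
\inf\cL_v-\frac d2\le\cL_v(0,\Sigma_v)-\frac d2\le\log\frac1\tau+\frac{17}{16}\le\log(80\sqrt d)+2 .
\]
Since $\tilde\Delta\ge C\log^2d$, the point $(\mu,\Sigma)$ is not a $1$-solution for $f_v$.

\paragraph{Queries rarely distinguish $f_v$ from $f_0$.} If $b_v(y)\ne b_0(y)$, then $|\ip vy|>\tau\max\{t,\|y\|\}$. If moreover $\|x-y\|\le2\sigma$, then, because $2\sigma\le\tau t/4$,
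\[
|\ip vx|\ge\tfrac34\tau\max\{t,\|y\|\},\qquad\|x\|\le\tfrac54\max\{t,\|y\|\}.
\]
Thus $f_v$ and $f_0$ agree in a neighborhood of $x$ unless $|\ip vx|>\tau\|x\|/2$. For fixed $x$ and uniform $v$, this event has probability at most $4e^{-cd\tau^2}\le4\tilde\Delta^{-c}$ by \eqref{eq:levy}.

Run the algorithm on $f_0$ and on $f_v$ with the same random seed, where $v$ is uniform and independent of the seed. The queries made on $f_0$ do not depend on $v$. By a union bound, the two runs differ with probability at most $4E\tilde\Delta^{-c}$. Both runs succeed with probability at least $1/3$, and in that case their outputs differ. Hence $E\ge\tilde\Delta^c/12$.\qed

\section{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
We first show that, for $q\ge2$,
\begin{equation}\label{eq:momentlower}
\|R\|_q\le C\quad\Longrightarrow\quad\Delta_\eta\ge c\min\{2^q,1/\eta\}^c .
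\end{equation}
Let $\Psi(t)=\E(R-t)_+\le\E R^q/t^{q-1}$. There is a universal integer $l\ge1$ such that $\Psi(2^{l-1})\le C2^{-q}$. By \eqref{eq:doubling} and $\Delta_\eta\ge2$, we have $\Psi(t/2)+\eta\le\Delta_\eta(\Psi(t)+\eta)$. Iterating $l$ times gives $\frac12\le\Psi(\frac12)\le\Delta_\eta^l(C2^{-q}+\eta)$, which proves \eqref{eq:momentlower}.

(1) The density of $R$ is $r^{d-1}\varphi(r)$ with $\varphi$ log-concave. For such $\varphi$, the sequence $n\mapsto\frac1{n!}\int_0^\infty r^n\varphi(r)\,dr$ is log-concave \cite{borell}. Since $\E R=1$, this gives
\[
\E R^q\le\frac{d(d+1)\cdots(d+q-1)}{d^q}\le\left(1+\frac qd\right)^q
\]
for integers $q\ge1$. Take $q=3$ to bound $m_3$, and $q=d$ in \eqref{eq:momentlower}.

(2) Before normalization, $R=S\|g\|$, where $g$ is standard Gaussian and $S=(\chi^2_\nu/\nu)^{-1/2}$ is independent of $g$. The density of $S$ is proportional to $x^{-\nu-1}e^{-\nu/(2x^2)}$. So the density of $2S$ is at most $2^\nu$ times that of $S$, and $\Delta_\eta\le\Delta_0\le2^\nu$.

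Chernoff's bound gives $\PP(S>x)\le(\sqrt e/x)^\nu$, so $\|S\|_q\le C$ for $1\le q\le3\nu/4$. Also $\E S\ge1$ by Jensen's inequality. Combining this with the moment bound of (1) for $g$, we get $m_3\le C$ and $\|R\|_q\le C\,\E R$ for $q=\min\{\nu/2,d\}$. Now apply \eqref{eq:momentlower}.

(3) The bound in total variation is immediate. The bound on $m_3$ follows from $P\ge1$ and $\E P^3=4$. The event $\{P\ge2\}$ has probability $1/16$, and conditionally on it $P$ has the law of $2P$. Let $R_\alpha$ be the modified radius. For any nonnegative nondecreasing $\phi$,
\[
\E\phi(2R_\alpha)\le\E\phi(2PR)\le16\,\E\phi(PR)\le\frac{16}\alpha\E\phi(R_\alpha).
\]
Since $\Delta_0$ is invariant under rescaling of the radius, $\Delta_0(p_\alpha)\le16/\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
Suppose that the condition on the doubling constants holds. Let $\Gamma=\exp(d^a)$, $\eps=d^{-a}$ and $\rho=1/3$. For large $d$ we have $\Xi^{-C_3}\ge\exp(-d^{a+1})$. Theorem \ref{thm:upper} with $s=2$ then gives $d^{O(1)}$ queries.

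Conversely, suppose that $(p_d)$ is tractable, and let $\eta=\exp(-d^a)$. For large $d$, the targets of Theorem \ref{thm:lower} belong to $\cC_d(\exp(d^{a+1}))$. That theorem gives $\min\{\Delta_\eta(p_d),e^d\}=d^{O(1)}$, and hence $\Delta_\eta(p_d)=d^{O(1)}$.

The three special cases follow from Proposition \ref{prop:examples}.
\end{proof}

\end{document}
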